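\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gnd}{\mathcal{G}_{n|d}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\kmin}{k_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\runin}[1]{\par\vskip 7pt\noindent{\bf #1:}\hskip 10pt}

\title{A Cube-Root Law for the Power of Small Coalitions\\
under Two-Tier Majority on Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

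\begin{document}
\maketitle

\begin{abstract}
Each vertex of a network is happy or sad about a proposal and votes with the majority of its neighborhood; the majority of these votes then decides. Chebotarev and Peleg found the least number of happy vertices that can carry a proposal on a $d$-regular graph of odd order $n$ with all loops. We determine how much a coalition of $k$ vertices can achieve on such graphs when the other opinions are independent and uniformly random. The \emph{power} of a coalition is the probability that it controls the outcome. For all odd $d\le n$ and all $1\le k\le n$, the largest possible power is, up to absolute constant factors,
\[
\min\Big\{1,\ \frac{k+\sqrt d}{\sqrt n},\ \frac{k\sqrt n}{d}\Big\}.
\]
For $k\le\sqrt n$, the maximum over $d$ has order $(k/\sqrt n)^{1/3}$, the cube root of the power under simple majority. In particular, equal degrees do not give equal power: the average vertex always has power of order $n^{-1/2}$, but a single vertex can have power of order $n^{-1/6}$, and no more. The main tool is a Berry--Esseen theorem with the optimal rate $\sqrt{d/n}$ for the vote count on every graph in the class.
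\end{abstract}

%----------------------------------------------------
\section{Introduction}
%----------------------------------------------------

\runin{Background and motivation}
Under two-tier majority, each member of a population polls a neighborhood and casts the vote that most of the neighborhood prefers. A proposal passes when it receives most of the votes. It is well known that a minority can win such a vote. Chebotarev and Peleg~\cite{CP} asked how far this danger is reduced by the democratic requirement that all neighborhoods have the same size $d$ and that every member belong to $d$ of them. For regular graphs of odd order $n$ with loops, they proved that the smallest number of supporters that can win is
\[
\Big\lceil \frac{d+1}{2}\,\max\Big\{\frac{n+1}{2d},\,1\Big\}\Big\rceil ,
\]
except for $(n,d)\in\{(5,3),(9,5)\}$, where one more supporter is needed. A winning coalition must therefore contain more than a quarter of the population.

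This formula is exact, so it cannot be sharpened within its own setting, in which everybody outside the coalition is against the proposal. However, it leaves open how well regularity restrains coalitions in a close vote, where even one member may tip the balance. The authors of~\cite{CP} suggest informally that the influence of a coalition is governed by the sum of the degrees of its members. On a regular graph, influence would then depend on the size of the coalition alone.

We find out how far this principle holds in the standard model of a close vote, where the opinions outside the coalition are independent fair coin tosses. The \emph{power} of a coalition is the probability that it can dictate the result~\cite{BL}. For one voter, this is the Penrose--Banzhaf measure~\cite{Penrose,Banzhaf}. Under simple majority, $k\le\sqrt n$ voters have power of order $k/\sqrt n$. With disjoint voting bodies of equal size, every voter still has power of order $n^{-1/2}$. The question is what overlapping bodies can do.

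\runin{Contributions}
Our main result, Theorem~\ref{t:main}, gives the order of the largest power of $k$ vertices in a $d$-regular graph of odd order $n$ with loops, for every triple $(n,d,k)$. It consists of two upper bounds, one for low and one for high degrees, and matching lower bounds. For $k\le\sqrt n$, the two upper bounds cross when $d$ has order $(kn)^{2/3}$, and there the power has order $(k/\sqrt n)^{1/3}$. Thus one vertex can exceed the average power by a factor of order $n^{1/3}$, even in a connected regular graph, and this is the worst case. In the other direction, power $\eps$ requires $\Omega(\eps^3\sqrt n)$ vertices, whatever the degree.

The low-degree bound rests on a normal approximation for the number of votes in favor, with error $O(\sqrt{d/n})$ and with no assumption on how the neighborhoods overlap (Proposition~\ref{p:clt} and Corollary~\ref{c:clt}). The general bounds for locally dependent sums give only $O(d^{5/2}/\sqrt n)$ here. The approximation has two further consequences when $d=o(n)$. Almost all vertices have asymptotically equal power, and no pattern of overlaps makes a minority victory asymptotically more likely than disjoint voting bodies do.

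Section~\ref{s:prelim} states the problem and proves the elementary bounds. Section~\ref{s:char} contains the normal approximation, the construction, and the main theorem. Section~\ref{s:degrees} optimizes over the degree, and Section~\ref{s:typical} treats typical vertices and minority victories. Section~\ref{s:alt} restates the theorem in terms of smallest coalitions. Earlier work and the limits of our results are discussed in Section~\ref{s:disc}.

%----------------------------------------------------
\section{Preliminaries}\label{s:prelim}
%----------------------------------------------------

\subsection{The problem}

We use the model of~\cite{CP}. A graph $G=(V,E)$ has no multiple edges and has a loop at each vertex. The neighborhood $N_v$ therefore contains $v$, and the degree of $v$ is $|N_v|$. Throughout, $n$ and $d\le n$ are odd, and $\Gnd$ is the class of such graphs with $n$ vertices, all of degree~$d$.

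An \emph{opinion function} $f:V\to\{1,-1\}$ marks each vertex as \emph{happy} ($1$) or \emph{sad} ($-1$). Write $f(A)=\sum_{v\in A}f(v)$ and
\[
\xi_v=\sgn f(N_v),\qquad S=\sum_{v\in V}\xi_v,\qquad F=\sgn S .
\]
Vertex $v$ is a \emph{proponent} if $\xi_v=1$ and an \emph{opponent} otherwise. We call $S$ the \emph{margin}; the proposal is approved when $F=1$. The function $F$ is odd and monotone, where ``monotone'' always means nondecreasing in each opinion.

From now on, $f$ is uniformly random. For $K\subseteq V$, let $f^{K+}$ and $f^{K-}$ be obtained from $f$ by making all of $K$ happy and sad, respectively. The \emph{power} of $K$ is
\begin{equation}\label{e:power}
I(K)~=~\PP\big(F(f^{K+})\ne F(f^{K-})\big)~=~\E F(f^{K+}).
\end{equation}
The second equality holds because $F$ is odd and monotone. Enlarging $K$ cannot decrease $I(K)$. We omit the braces around a single vertex, and note that $I(u)=\E[Ff(u)]$.

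\begin{problem}\label{pm:1}
For odd $d\le n$ and $1\le k\le n$, find the order of magnitude of
\[
\Imax(n,d,k)~=~\max_{G\in\Gnd}\ \max_{|K|=k} I(K).
\]
\end{problem}

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The standard normal distribution function is $\Phi$.

Let $R_m$ be a sum of $m$ independent uniform signs. For odd $m$, put $p_m=\PP(R_{m-1}=0)$, the power of one of $m$ voters under simple majority. We use the following standard binomial estimates.
\begin{itemize}
\item[(B1)] $\PP(R_m=y)\le m^{-1/2}$ and $\E|R_m|\ge\sqrt m/2$ for all $m\ge1$ and all $y$.
\item[(B2)] For each $L$ there is $c_L>0$ such that $\PP(R_m=y)\ge c_L/\sqrt{m+1}$ and $\PP(R_m\ge y)\ge c_L$ whenever $y\equiv m\pmod 2$ and $|y|\le\min\{m,L\sqrt m\}$.
\item[(B3)] For odd $m$, we have $\E|R_m|=mp_m$ and $\sqrt{2/\pi}\le p_m\sqrt m\le1$.
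\end{itemize}

We also need a simple monotonicity property.
\begin{itemize}
\item[(M)] If $g$ is monotone and $B_1,\dots,B_s$ are disjoint, then $\E[g\mid f(B_1),\dots,f(B_s)]$ is nondecreasing in each of these sums.
\end{itemize}
Indeed, making a uniformly chosen sad vertex of $B_l$ happy turns the conditional distribution for $f(B_l)=y$ into that for $f(B_l)=y+2$.

\subsection{Basic power inequalities}

We begin with averages, which have the same order on all regular graphs.

\begin{proposition}\label{p:average}
For every $G\in\Gnd$,
\begin{equation}\label{e:average}
\frac2\pi\,p_n~\le~\frac1n\sum_{u\in V}I(u)~\le~p_n .
\end{equation}
Moreover, for $1\le k\le n$, the average of $I(K)$ over all $k$-sets $K$ is at least $c\min\{1,k/\sqrt n\}$.
\end{proposition}

\begin{proof}
Put $Z=f(V)$. Then $\sum_uI(u)=\E[FZ]\le\E|Z|=np_n$.

The function $y\mapsto\E[F\mid f(N_v)=y]$ is odd and, by (M), nondecreasing. Two nondecreasing functions of $|f(N_v)|$ have nonnegative covariance, so $\E[Ff(N_v)]\ge dp_d\,\E[F\xi_v]$. Since $\sum_vf(N_v)=dZ$, summing over $v$ gives
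\[
\E[FZ]~\ge~p_d\,\E|S|~\ge~p_d\sum_{v}\E[\xi_v\sgn Z].
\]
The Fourier coefficients of a majority function vanish on sets of even size, and have sign $(-1)^j$ on sets of $2j+1$ of its variables~\cite[Theorem~5.19]{OD}. Hence $\E[\xi_v\sgn Z]$ is at least the contribution of the singletons, which is $dp_dp_n$. Now \eqref{e:average} follows from (B3).

The average power of a $k$-set is nondecreasing in $k$. In view of \eqref{e:average}, we may therefore assume for the second claim that $n$ is large and $k\le\sqrt n$. Let $\mu(z)=\E[F\mid Z=z]$, an odd nondecreasing function, and let $z_0$ be the least odd integer with $z_0\ge4\sqrt n$. Since $(2/\pi)^{3/2}>1/2$,
\[
\frac{\sqrt n}2~\le~\E[\mu(Z)Z]~\le~\mu(z_0)\,\E|Z|+\frac{\E Z^2}{z_0}~\le~\Big(\mu(z_0)+\frac14\Big)\sqrt n .
\]
Thus $\mu(z_0)\ge1/4$. For a uniformly random $k$-set $K$, the distribution of $f^{K+}$ is invariant under permutations of $V$. By \eqref{e:power}, the average power equals
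\[
\E\mu(k+R_{n-k})~=~\sum_{z>0}\mu(z)\big(\PP(R_{n-k}=z-k)-\PP(R_{n-k}=z+k)\big).
\]
All terms are nonnegative. Those with $z\ge z_0$ sum to at least $\frac14\PP(z_0-k\le R_{n-k}<z_0+k)$, which is at least $ck/\sqrt n$ by (B2).
\end{proof}

Our first upper bound uses the fact that a small coalition moves each local poll only slightly. We call it the \emph{local power inequality}.

\begin{proposition}\label{p:local}
If $G\in\Gnd$ and $|K|=k\ge1$, then $I(K)\le48\,k\sqrt n/d$.
\end{proposition}

\begin{proof}
We may assume that $d\ge48k\sqrt n$. Let $M(f)$ be the median of the $n$ odd numbers $f(N_v)$. Then $M$ is monotone and $F=\sgn M$. Altering $f$ on $K$ changes $M$ by at most $2k$, so $K$ can control the outcome only if $|M(f)|\le2k-1$. This leaves $2k$ values of $M$, and it suffices to prove that
\begin{equation}\label{e:median}
\PP(M=y)~\le~24\sqrt n/d\qquad\text{for }|y|\le d/2 .
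\end{equation}

Put $\delta=6/d$. Obtain $f^\uparrow$ from $f$ by resetting each opinion to $1$ independently with probability $\delta$, and obtain $f^\downarrow$ by resetting to $-1$ in the same way. The distribution of $f^\uparrow$ has density $\prod_v(1+\delta f(v))$ with respect to the uniform one. This density has variance $(1+\delta^2)^n-1\le2n\delta^2$. By the Cauchy--Schwarz inequality, the two distributions differ by at most $\delta\sqrt n$ on any event. Since $f^\uparrow\ge f$,
\[
\PP\big(M(f)=y,\ M(f^\uparrow)>y\big)~\le~\PP\big(M(f^\uparrow)>y\big)-\PP\big(M(f)>y\big)~\le~\delta\sqrt n .
\]
Similarly, $\PP(M(f)=y,\ M(f^\downarrow)<y)\le\delta\sqrt n$.

Now fix $f$ with $M(f)=y$. Let $n_-$, $n_0$, and $n_+$ count the vertices whose neighborhood sums are below, equal to, and above $y$. Suppose that $n_+\ge n_-$. A neighborhood with sum $y$ contains at least $d/4$ sad vertices, so its sum stays the same in $f^\uparrow$ with probability at most $e^{-3/2}<1/4$. By Markov's inequality, with probability at least $1/2$, more than $n_0/2$ of these sums increase. In that case more than $n_++n_0/2\ge n/2$ sums exceed $y$, so $M(f^\uparrow)>y$. If $n_+<n_-$, then in the same way $M(f^\downarrow)<y$ with probability at least $1/2$. Therefore $\frac12\PP(M=y)\le2\delta\sqrt n$, which is~\eqref{e:median}.
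\end{proof}

%----------------------------------------------------
\section{Characterization of the maximum power}\label{s:char}
%----------------------------------------------------

The local power inequality says nothing when $d\le\sqrt n$. For low degrees we look at the margin instead. One vertex changes $S$ by at most $2d$, while the standard deviation of $S$ has order $\sqrt{nd}$. This suggests the bound $O(\sqrt{d/n})$ for its power. To prove it, we must control the distribution of $S$ on intervals of length $d$.

\subsection{Normal approximation and the global power inequality}

A coalition shifts the thresholds of the local polls, so we work in a slightly more general setting. Let $f$ be a uniformly random opinion function on a finite set $U$. For a real function $H$ of $f$, put
\[
\nabla_uH~=~H(f^{u+})-H(f^{u-}).
\]
Call an integer $\theta$ \emph{admissible} for a nonempty set $A\subseteq U$ if $|\theta|\le\sqrt{|A|}$ and $|A|+\theta$ is odd. In this case $|\theta|\le|A|-1$, and $f(A)$ never equals $\theta$.

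\begin{lemma}\label{l:cov}
Let $A\subseteq U$ have size $m\ge1$, and let $\phi:\Z\to[0,1]$. There is a function $\psi$ on $\Z$ with $|\psi|\le m^{-1/2}$ such that, for every $H$,
\[
\Cov\big(\phi(f(A)),H\big)~=~\sum_{u\in A}\E\big[\psi(f(A\setminus u))\,\nabla_uH\big].
\]
If $\phi$ is nondecreasing, then $\psi$ can be taken nonnegative.
\end{lemma}

\begin{proof}
Put $Y=f(A)$ and $\bar H(y)=\E[H\mid Y=y]$. With $z$ ranging over $-m+1,-m+3,\dots,m-1$, telescoping gives
\[
\Cov(\phi(Y),H)~=~\sum_z\Cov\big(\phi(Y),\one[Y>z]\big)\big(\bar H(z+1)-\bar H(z-1)\big).
\]
Choose $u\in A$ uniformly, and then choose $f$ uniformly subject to $f(A\setminus u)=z$. Then $f^{u\pm}$ is uniform on $\{Y=z\pm1\}$, so
\[
\bar H(z+1)-\bar H(z-1)~=~\frac1m\sum_{u\in A}\E[\nabla_uH\mid f(A\setminus u)=z].
\]
The identity therefore holds with
\[
\psi(z)~=~\frac{\Cov(\phi(Y),\one[Y>z])}{m\,\PP(R_{m-1}=z)}
\]
for these $z$, and $\psi=0$ elsewhere. Let $q=\PP(Y>|z|)$. The numerator is at most $q$ in absolute value, and it is nonnegative when $\phi$ is nondecreasing. The denominator equals $2\E\big[Y\one[Y>|z|]\big]$, which is at least $2q\,\E|Y|\ge q\sqrt m$ by (B1).
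\end{proof}

For a monotone function $g$ with values in $\{0,1\}$ and a set $B\subseteq U$, define
\[
\gamma(B)~=~\Big(\sum_{z\in B}(\E\nabla_zg)^2\Big)^{1/2}.
\]
Since $\E\nabla_zg=2\E[gf(z)]$, Bessel's inequality gives
\begin{equation}\label{e:bessel}
\gamma(U)^2~\le~4\Var g~\le~1 .
\end{equation}

The next lemma is the key step. A tie in a local poll is a rare event, and conditioning on a rare event could change the mean of $g$ considerably. Monotonicity lets us compare a tie with a win, which has constant probability.

\begin{lemma}\label{l:tie}
Let $g$ be as above. Let $u\in A\cap A'$, where $A,A'\subseteq U$, let $\theta$ be admissible for $A'$, and let $\chi:\Z\to[0,1]$. Put
$\omega=\chi(f(A\setminus u))\,\one[f(A'\setminus u)=\theta]$. Then both
\[
\E\big[\omega\,(g(f^{u+})-\E g)\big]\qquad\text{and}\qquad\E\big[\omega\,(\E g-g(f^{u-}))\big]
\]
are at most $C\big(\gamma(A)+\gamma(A')\big)/\sqrt{|A'|}$.
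\end{lemma}

\begin{proof}
Let $B_1,\dots,B_s$ be the nonempty sets among $\{u\}$, $(A\cap A')\setminus u$, $A\setminus A'$, and $A'\setminus A$. Put
\[
\Gamma~=~\E[g\mid f(B_1),\dots,f(B_s)]-\E g,\qquad \Gamma_+=\max\{\Gamma,0\}.
\]
By (M), both are monotone functions of $f$.

We first bound $\E\Gamma_+$. For $0\le l\le s$, let $\phi_l=\PP(\Gamma>0\mid f(B_1),\dots,f(B_l))$. Then
\[
\E\Gamma_+~=~\Cov(\phi_s,g)~=~\sum_{l=1}^s\E[(\phi_l-\phi_{l-1})g].
\]
When $f$ is fixed outside $B_l$, the variable $\phi_l$ is a $[0,1]$-valued function of $f(B_l)$ with mean $\phi_{l-1}$. Apply Lemma~\ref{l:cov} conditionally and use $\nabla_zg\ge0$. This bounds the $l$th term by $|B_l|^{-1/2}\sum_{z\in B_l}\E\nabla_zg\le\gamma(B_l)$. As $s\le4$, we obtain
\begin{equation}\label{e:Gamma}
\E\Gamma_+~\le~2\gamma(A\cup A')~\le~2\big(\gamma(A)+\gamma(A')\big).
\end{equation}

Put $Y=f(A')$. The variable $\omega$ does not depend on $f(u)$. The product $\omega\one[f(u)=1]$ is a $[0,1]$-valued function of the sums $f(B_l)$, and it vanishes unless $Y=\theta+1$. Hence
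\begin{align*}
\E\big[\omega\,(g(f^{u+})-\E g)\big]&~=~2\,\E\big[\omega\one[f(u)=1]\,\Gamma\big]\\
&~\le~2\,\PP(Y=\theta+1)\,\E[\Gamma_+\mid Y=\theta+1]
~\le~2\,\frac{\PP(Y=\theta+1)}{\PP(Y\ge\theta+1)}\,\E\Gamma_+ ,
\end{align*}
where the last step applies (M) to $\Gamma_+$. The ratio is at most $C/\sqrt{|A'|}$ by (B1) and (B2), so \eqref{e:Gamma} gives the first bound. The second is the first applied to $1-g(-f)$, $-\theta$, and $y\mapsto\chi(-y)$.
\end{proof}

\begin{proposition}\label{p:clt}
Let $(A_i)$ be a finite family of nonempty subsets of $U$, each of size at most $d$. Let $\theta_i$ be admissible for $A_i$, let $a_i\ge0$, and put
\[
T=\sum_ia_i\sgn\big(f(A_i)-\theta_i\big),\qquad \lambda=\max_{u\in U}\sum_{i:\,u\in A_i}\frac{a_i}{\sqrt{|A_i|}} .
\]
If $\sigma^2=\Var T>0$, then
\[
\sup_t\Big|\PP\Big(\frac{T-\E T}\sigma\le t\Big)-\Phi(t)\Big|~\le~\frac{C\lambda^2\sqrt{d\,|U|}}{\sigma^2}.
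\]
\end{proposition}

\begin{proof}
We use the zero-bias form of Stein's method, due to Goldstein and Reinert~\cite{GR}. Put $W=(T-\E T)/\sigma$ and $b_i=a_i/\sqrt{|A_i|}$.

\smallskip
{\bf Step 1: the zero-bias distribution.}
Let $\psi_i\ge0$ be given by Lemma~\ref{l:cov} for $A_i$ and $\phi(y)=\one[y>\theta_i]$. For a Lipschitz function $h$,
\[
\E[Wh(W)]~=~\frac2\sigma\sum_ia_i\sum_{u\in A_i}\E\big[\psi_i(f(A_i\setminus u))\,\nabla_uh(W)\big].
\]
Let $\tau$ be uniform on $[0,1]$ and independent of $f$, and put $W_u=W(f^{u-})+\tau\nabla_uW$. Then
\[
\nabla_uh(W)=\nabla_uW\cdot\E[h'(W_u)\mid f],\qquad
\nabla_uW=\frac2\sigma\sum_{j:\,u\in A_j}a_j\one[f(A_j\setminus u)=\theta_j].
\]
Write $\omega_{uij}=\psi_i(f(A_i\setminus u))\,\one[f(A_j\setminus u)=\theta_j]$. Summing over all triples $(u,i,j)$ with $u\in A_i\cap A_j$, define a measure on the real line by
\[
\nu(J)~=~\frac4{\sigma^2}\sum_{(u,i,j)}a_ia_j\,\E\big[\omega_{uij}\one[W_u\in J]\big].
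\]
It is nonnegative, and it is absolutely continuous because $\nabla_uW>0$ whenever $a_j\omega_{uij}>0$. We have shown that
\begin{equation}\label{e:zerobias}
\E[Wh(W)]~=~\int h'\,d\nu .
\end{equation}
Taking $h(w)=w$ shows that $\nu$ has total mass $1$.

\smallskip
{\bf Step 2: comparison of $\nu$ with the distribution of $W$.}
Fix $t$ and put $g=\one[W>t]$. This function is monotone, and $g(f^{u-})\le\one[W_u>t]\le g(f^{u+})$. As $\nu$ has mass $1$,
\[
\nu\big((t,\infty)\big)-\PP(W>t)~=~\frac4{\sigma^2}\sum_{(u,i,j)}a_ia_j\,\E\big[\omega_{uij}\big(\one[W_u>t]-\E g\big)\big].
\]
By Lemma~\ref{l:tie} with $\chi=\sqrt{|A_i|}\,\psi_i$, the absolute value of this expression is at most
\[
\frac C{\sigma^2}\sum_{(u,i,j)}b_ib_j\big(\gamma(A_i)+\gamma(A_j)\big)~\le~\frac{2C\lambda}{\sigma^2}\sum_ib_i|A_i|\,\gamma(A_i).
\]
The definition of $\lambda$ and \eqref{e:bessel} give $\sum_ib_i|A_i|^2\le d\lambda|U|$ and $\sum_ib_i\gamma(A_i)^2\le\lambda$. By the Cauchy--Schwarz inequality,
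\[
\Delta~:=~\sup_t\big|\nu\big((t,\infty)\big)-\PP(W>t)\big|~\le~\frac{C\lambda^2\sqrt{d\,|U|}}{\sigma^2}.
\]

\smallskip
{\bf Step 3: Stein's equation.}
Fix $t$, and let $h$ be the bounded solution of
\[
h'(w)~=~wh(w)+\one[w\le t]-\Phi(t),
\]
where the equation also defines $h'(t)$. The function $wh(w)$ is increasing, and any two of its values differ by at most $1$~\cite[Lemma~2.3]{CGS}. Thus $h'$ is the sum of an increasing and a nonincreasing function, each with total variation at most $1$. By \eqref{e:zerobias} and integration by parts,
\[
|\PP(W\le t)-\Phi(t)|~=~\Big|\E h'(W)-\int h'\,d\nu\Big|~\le~2\Delta .\qedhere
\]
\end{proof}

\begin{corollary}\label{c:clt}
For every $G\in\Gnd$, the variance $\sigma^2$ of the margin satisfies $\frac2\pi nd\le\sigma^2\le nd$, and
\[
\sup_t|\PP(S\le t\sigma)-\Phi(t)|~\le~C\sqrt{d/n}.
\]
\end{corollary}

\begin{proof}
We have $\E[Sf(u)]=dp_d$ for every $u$, so $\sigma^2\ge n(dp_d)^2\ge\frac2\pi nd$. Next, let $s=|N_v\cap N_w|$. Then $\E[\xi_v\xi_w]$ is the sum of the squared Fourier coefficients of $\xi_v$ over the nonempty subsets of $N_v\cap N_w$. These coefficients depend only on the size $j$ of the subset, and $\binom sj/\binom dj\le s/d$. Hence $\E[\xi_v\xi_w]\le s/d$. As $\sum_{v,w}|N_v\cap N_w|=nd^2$, we get $\sigma^2\le nd$. Finally, apply Proposition~\ref{p:clt} with $\lambda=\sqrt d$.
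\end{proof}

The rate cannot be improved: if $G$ is a union of cliques of order $d$, then $S$ is distributed as $dR_{n/d}$ and has an atom of mass at least $c\sqrt{d/n}$.

We can now prove the \emph{global power inequality}.

\begin{proposition}\label{p:global}
If $G\in\Gnd$ and $|K|=k\ge1$, then $I(K)\le C(k+\sqrt d)/\sqrt n$.
\end{proposition}

\begin{proof}
We may assume that $k\le\sqrt n/4$. Put $k_v=|N_v\cap K|$ and $V'=\{v:k_v\le\sqrt d/2\}$. Since $\sum_vk_v=kd$, we have $|V\setminus V'|\le2k\sqrt d\le n/2$. For $v\in V'$, the set $A_v=N_v\setminus K$ has at least $d/2$ elements, and $-k_v$ is admissible for it. Let
\[
T~=~\sum_{v\in V'}\sgn\big(f(A_v)+k_v\big),\qquad\text{so that}\qquad S(f^{K+})~\le~T+2k\sqrt d .
\]
By (B1) and (B2), respectively,
\begin{align*}
\E T&~=~\sum_{v\in V'}\PP\big(|f(A_v)|<k_v\big)~\le~\sqrt{2/d}\,\sum_vk_v~\le~2k\sqrt d,\\
\E[Tf(V)]&~=~\sum_{v\in V'}|A_v|\,\PP\big(R_{|A_v|-1}=-k_v\big)~\ge~cn\sqrt d .
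\end{align*}
The second estimate and the Cauchy--Schwarz inequality give $\Var T\ge cnd$. Proposition~\ref{p:clt} applies with $U=V$ and $\lambda\le\sqrt{2d}$, and its error term is at most $C\sqrt{d/n}$. By \eqref{e:power},
\[
I(K)~=~2\,\PP\big(S(f^{K+})>0\big)-1~\le~2\,\PP\big(T-\E T>-4k\sqrt d\big)-1~\le~\frac{Ck}{\sqrt n}+C\sqrt{\frac dn}.\qedhere
\]
\end{proof}

\subsection{Regular graphs with powerful small coalitions}

In weighted voting, a small player is powerful if it breaks the ties between an even number of equal blocs. We reproduce this familiar effect in a regular graph, where nobody has more than one voice in any poll. The blocs are cliques. In several of them the coalition gains the ear of one vertex, which leaves its bloc when the opinions in the clique are nearly balanced.

To cover every order $n$, we place the leftover vertices in two components whose votes cancel, up to one vote, with constant probability. For $r\ge d$, let $D_r$ be the circulant graph on a cycle of $r$ vertices in which $N_v$ is the arc of $d$ vertices centered at $v$. These graphs also appear in the low-degree construction of~\cite{CP}.

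\begin{lemma}\label{l:circ}
There is an absolute constant $d_0$ with the following property. If $d\ge d_0$ and $d\le r\le2d$, then with probability at least $c$, every neighborhood sum in $D_r$ is at least $2\sqrt d$.
\end{lemma}

\begin{proof}
Cut the cycle into eight arcs, called \emph{pieces}, with lengths between $d/9$ and $d/3$. Call a piece \emph{good} if its sum is at least $6\sqrt d$ and each of its initial and final segments has sum at least $-2\sqrt d$. The first requirement holds with probability at least $c$ by (B2). The second holds with probability at least $5/6$ by Kolmogorov's maximal inequality. Both events are increasing, so they are nonnegatively correlated by Harris's inequality~\cite{Harris}. The pieces are independent, and hence all eight are good with probability at least $c$.

A neighborhood consists of at least one whole piece and at most two segments of the above kind. If all pieces are good, its sum is at least $6\sqrt d-4\sqrt d$.
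\end{proof}

We take $d_0$ large enough for the estimates below as well.

\begin{proposition}\label{p:construct}
Let $d\ge d_0$, $n\ge5d$, and $1\le k\le\sqrt d/12$. There are a graph $G\in\Gnd$ and a $k$-set $K$ with
\[
I(K)~\ge~c\,\min\Big\{\sqrt{\frac dn},\ \frac{k\sqrt n}d\Big\}.
\]
If also $d\ge(12kn)^{2/3}$, then $G$ can be chosen connected.
\end{proposition}

\begin{proof}
{\bf The graph.}
Write $n=md+2r+1$, where $m\ge2$ is even and $d\le r<2d$. Then $n/(3d)\le m\le n/d$. Start with the disjoint union of $D_r$, $D_{r+1}$, and cliques $Q_1,\dots,Q_m$ of order $d$, all with loops. Put
\[
\ell~=~\min\Big\{m,\ \Big\lfloor\frac{\sqrt d}{12k}\Big\rfloor\Big\}~\ge~1 .
\]
Choose $k+\ell$ consecutive vertices of $D_r$; they are pairwise adjacent. Let $k$ of them form $K$, and call the others $w_1,\dots,w_\ell$. For each $i\le\ell$, choose a vertex $v_i\in Q_i$ and a $k$-set $K_i\subseteq Q_i\setminus v_i$, and make the following exchange:
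\begin{itemize}
\item delete the edges from $w_i$ to $K$ and from $v_i$ to $K_i$;
\item add the edges from $v_i$ to $K$ and from $w_i$ to $K_i$.
\end{itemize}
All degrees are preserved, so the resulting graph $G$ belongs to $\Gnd$.

\smallskip
{\bf The circulant parts.}
Let $\mathcal E$ be the event that, before the exchanges, all neighborhood sums are at least $2\sqrt d$ in $D_r$ and at most $-2\sqrt d$ in $D_{r+1}$. It depends only on the opinions in these two parts, and $\PP(\mathcal E)\ge c$ by Lemma~\ref{l:circ}. The exchanges replace at most $\max\{k,\ell\}\le\sqrt d/12$ members of any neighborhood, and overwriting the opinions of $K$ changes any sum by at most $2k\le\sqrt d/6$. So on $\mathcal E$, the two circulant parts contribute $r-(r+1)=-1$ to the margin, under both $f^{K+}$ and $f^{K-}$.

\smallskip
{\bf The cliques.}
For $i\le\ell$, put $X_i=f(Q_i\setminus K_i)$. For $v\in Q_i$ we have
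\[
f(N_v)~=~\begin{cases}
X_i+f(K),& v=v_i,\\
X_i+f(K_i)-f(v_i)+f(w_i),& v\in K_i,\\
X_i+f(K_i),&\text{otherwise.}
\end{cases}
\]
Call $Q_i$ \emph{safe} if $|X_i|>k+2$. All its vertices then vote $\sgn X_i$, whatever $K$ does. For $i>\ell$, put $X_i=f(Q_i)$ and regard $Q_i$ as always safe. By (B1), a clique with $i\le\ell$ fails to be safe with probability at most $(k+2)/\sqrt{d-k}\le6k/\sqrt d\le1/(2\ell)$.

For $i\le\ell$, call $Q_i$ \emph{critical} if
\[
f(v_i)=1,\qquad f(K_i)\le0,\qquad -k<X_i\le0 .
\]
In a critical clique, every vertex other than $v_i$ has a nonpositive neighborhood sum and is an opponent. The vertex $v_i$ is a proponent under $f^{K+}$ and an opponent under $f^{K-}$. Since $X_i\equiv k+1\pmod2$, the last condition allows $\lceil k/2\rceil$ values of $X_i$. By (B2), $Q_i$ is critical with probability at least $ck/\sqrt d$.

\smallskip
{\bf The power of $K$.}
For $i\le\ell$, let $\mathcal E_i$ be the event that $\mathcal E$ holds, $Q_i$ is critical, the other $m-1$ cliques are safe, and exactly $m/2$ of them vote in favor. On $\mathcal E_i$ we have $S(f^{K-})=-1$ and $S(f^{K+})=1$. These events are disjoint, because a critical clique is not safe.

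Whether a clique is safe or critical depends only on its own opinions. The other cliques are all safe with probability at least $1/2$, and given this, the signs of their sums $X_j$ are independent and uniform. By (B2),
\[
I(K)~\ge~\sum_{i=1}^{\ell}\PP(\mathcal E_i)~\ge~c\,\ell\cdot\frac k{\sqrt d}\cdot\PP(R_{m-1}=1)~\ge~\frac{c\,\ell k}{\sqrt{dm}} .
\]
If $\ell=m$, this is at least $ck\sqrt n/d$. Otherwise $\ell\ge\sqrt d/(24k)$, and it is at least $c\sqrt{d/n}$.

\smallskip
{\bf Connectivity.}
If $d\ge(12kn)^{2/3}$, then $\ell=m$, so every clique is joined to $D_r$. Choose consecutive vertices $a,b$ of $D_r$ outside $K\cup\{w_1,\dots,w_\ell\}$, and consecutive vertices $a',b'$ of $D_{r+1}$. Replace the edges $ab$ and $a'b'$ by $aa'$ and $bb'$. The ends of each deleted edge still have a common neighbor, so the new graph is connected. Four neighborhood sums change by at most $2$ each, and this alters no vote on~$\mathcal E$.
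\end{proof}

\subsection{The complete classification}

The preceding bounds together solve Problem~\ref{pm:1}.

\begin{theorem}\label{t:main}
There are absolute constants $c_1,C_1>0$ such that, for all odd $d\le n$ with $n$ odd and all $1\le k\le n$,
\[
c_1\Psi~\le~\Imax(n,d,k)~\le~C_1\Psi,\qquad\text{where}\quad
\Psi~=~\min\Big\{1,\ \frac{k+\sqrt d}{\sqrt n},\ \frac{k\sqrt n}d\Big\}.
\]
\end{theorem}

\begin{proof}
Propositions~\ref{p:local} and~\ref{p:global} give the upper bound. For the lower bound, there are two cases.

\smallskip
{\bf Case 1.} $d<d_0$, or $k>\sqrt d/12$, or $n<5d$.
Each of the first two conditions implies $k+\sqrt d\le Ck$, and the third implies $k\sqrt n/d\le5k/\sqrt n$. Thus $\Psi\le C\min\{1,k/\sqrt n\}$, and Proposition~\ref{p:average} applies to any graph in $\Gnd$, such as $D_n$.

\smallskip
{\bf Case 2.} $d\ge d_0$, $k\le\sqrt d/12$, and $n\ge5d$.
Here $\Psi\le2\min\{\sqrt{d/n},\,k\sqrt n/d\}$, and Proposition~\ref{p:construct} applies.
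\end{proof}

%----------------------------------------------------
\section{Vertex degrees allowing the highest power}\label{s:degrees}
%----------------------------------------------------

Fix $n$ and $k\le\sqrt n$, and put $\check d=(kn)^{2/3}$. Then $k^2\le\check d\le n$. Theorem~\ref{t:main} divides the degrees into the three ranges shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
Range of $d$ & $1\le d\le k^2$ & $k^2\le d\le\check d$ & $\check d\le d\le n$\\ \hline
Order of $\Imax(n,d,k)$ & $k/\sqrt n$ & $\sqrt{d/n}$ & $k\sqrt n/d$\\
Factor gained over simple majority & $1$ & $\sqrt d/k$ & $n/d$
\end{tabular}
\caption{The largest power of $k\le\sqrt n$ vertices, up to absolute constant factors.}\label{tab}
\end{table}

In the middle range, the order of the largest power does not depend on $k$. For example, if $d\le n^{2/3}$, then one well-placed vertex can achieve, up to a constant factor, as much as any $\sqrt d$ vertices can. Maximizing over $d$ gives the cube-root law.

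\begin{corollary}\label{c:cube}
For odd $n$ and $1\le k\le\sqrt n$,
\[
\max_d\,\Imax(n,d,k)~\asymp~\Big(\frac k{\sqrt n}\Big)^{1/3}.
\]
In particular, the largest power of one vertex in a regular graph of order $n$ with loops has order $n^{-1/6}$. For all large odd $n$, this order is attained on a connected graph.
\end{corollary}

\begin{proof}
Put $x=k/\sqrt n\le1$. Then $\sqrt{\check d/n}=k\sqrt n/\check d=x^{1/3}$. Hence $\Psi\le x+x^{1/3}\le2x^{1/3}$ for $d\le\check d$, and $\Psi\le x^{1/3}$ for $d\ge\check d$. The largest odd $d\le\check d$ is at least $\check d/3$ and gives $\Psi\ge x^{1/3}/\sqrt3$. For the last claim, apply Proposition~\ref{p:construct} with $k=1$ and the least odd $d\ge(12n)^{2/3}$.
\end{proof}

By \eqref{e:average}, the largest possible ratio between the power of a vertex and the average power in the same graph has order $n^{1/3}$.

%----------------------------------------------------
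\section{Typical vertices and the referendum paradox}\label{s:typical}
%----------------------------------------------------

In this section we consider an arbitrary sequence of graphs $G\in\Gnd$ with $d/n\to0$. Let $\sigma^2=\Var S$, and let $\rho=dp_d\sqrt n/\sigma$ be the correlation between $S$ and $f(V)$. By Corollary~\ref{c:clt} and (B3),
\begin{equation}\label{e:rho}
\sqrt{2/\pi}~\le~p_d\sqrt d~\le~\rho~\le~1 .
\end{equation}

\begin{lemma}\label{l:joint}
Suppose that $d/n\to0$, and that the sets $K\subseteq V$ satisfy $|K|\ge n/2$, $|K|/n\to s$, and $\rho|K|/n\to\kappa$. Then $(S/\sigma,f(K)/\sqrt n)$ converges in distribution to a centered Gaussian pair with variances $1$ and $s$ and covariance $\kappa$.
\end{lemma}

\begin{proof}
The covariance of the two variables is $\rho|K|/n\ge0$. Fix $a,b\ge0$, not both zero. The variable $aS/\sigma+bf(K)/\sqrt n$ has the form treated in Proposition~\ref{p:clt}: the sets are the neighborhoods and the singletons of $K$, and all thresholds are zero. Its variance is at least $a^2+b^2/2$, and $\lambda\le C(a+b)/\sqrt n$. The error term is therefore at most $C\sqrt{d/n}$.

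The pairs have bounded second moments, so they form a tight sequence. Let $(X,Y)$ be a subsequential limit. For all $a,b\ge0$, the variable $aX+bY$ is centered normal with variance $q(a,b)=a^2+2\kappa ab+sb^2$. In particular, $X$ and $Y$ are normal, so $\E e^{aX+bY}$ is finite and analytic on the whole plane. It equals $e^{q(a,b)/2}$ on a quadrant, and hence everywhere.
\end{proof}

Our first application shows that vertices of unusual power are rare.

\begin{proposition}\label{p:equal}
If $d/n\to0$, then
\[
\sum_{u\in V}\Big|I(u)-\rho\sqrt{\frac2{\pi n}}\Big|~=~o(\sqrt n).
\]
Consequently, all but $o(n)$ vertices have $1+o(1)$ times the average power.
\end{proposition}

\begin{proof}
Put $e_u=I(u)-\rho\sqrt{2/(\pi n)}$, and take any sequence of sets $K$ with $|K|\ge n/2$. Every subsequence has a further subsequence to which Lemma~\ref{l:joint} applies. Along it, bounded second moments give
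\[
\frac1{\sqrt n}\sum_{u\in K}I(u)~=~\E\Big[\sgn(S)\frac{f(K)}{\sqrt n}\Big]~\longrightarrow~\E[\sgn(X)Y]~=~\kappa\sqrt{2/\pi}.
\]
Hence $\sum_{u\in K}e_u=o(\sqrt n)$ along the whole sequence. Apply this to $K=V$ and to the larger of the sets $\{u:e_u\ge0\}$ and $\{u:e_u<0\}$ to get $\sum_u|e_u|=o(\sqrt n)$. The last claim follows from \eqref{e:rho} and Markov's inequality.
\end{proof}

The second application concerns the \emph{referendum paradox}, the event that the outcome goes against the majority of the opinions.

\begin{proposition}\label{p:paradox}
If $d/n\to0$, then
\[
\max_{G\in\Gnd}\PP\big(F\ne\sgn f(V)\big)~=~\frac1\pi\arccos\big(p_d\sqrt d\big)+o(1).
\]
The main term is at most $\frac1\pi\arccos\sqrt{2/\pi}\approx0.206$. It is attained asymptotically by a disjoint union of cliques of order $d$ and one graph $D_r$ with $d\le r<2d$.
\end{proposition}

\begin{proof}
Two standard jointly Gaussian variables with correlation $\rho$ have opposite signs with probability $\frac1\pi\arccos\rho$. Lemma~\ref{l:joint} with $K=V$, applied along subsequences, shows that the paradox has probability $\frac1\pi\arccos\rho+o(1)$ for every sequence of graphs. The upper bounds now follow from \eqref{e:rho}. For the stated union, the cliques alone give $\sigma^2\ge(n-2d)d$, so $\rho=p_d\sqrt d+o(1)$.
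\end{proof}

The assumption $d/n\to0$ cannot simply be dropped. Let $n=2d+1$, and let $G$ be the disjoint union of a clique of order $d$ and $D_{d+1}$. Unless its opinions sum to zero, the larger component votes unanimously and decides. Each vertex of the clique then has power $O(1/n)$, and the probability of the paradox tends to $\frac1\pi\arccos(1/\sqrt2)=1/4$.

%----------------------------------------------------
\section{Alternative formulation: Smallest coalitions of given power}\label{s:alt}
%----------------------------------------------------

The theorem of~\cite{CP} concerns the size of a smallest successful coalition, and Theorem~\ref{t:main} can be put in the same form. By \eqref{e:power}, a coalition of power $\eps$ can raise the probability of approval from $1/2$ to $(1+\eps)/2$. For $0<\eps\le1$, let $\kmin(n,d,\eps)$ be the least $k$ with $\Imax(n,d,k)\ge\eps$.

\begin{corollary}\label{c:kmin}
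For odd $n$, odd $d\le n$, and $0<\eps\le1$, we have $\kmin(n,d,\eps)\ge c\,\eps^3\sqrt n$. Moreover, with the constants of Theorem~\ref{t:main},
\[
\kmin(n,d,\eps)~\asymp~\begin{cases}
\max\{1,\ \eps d/\sqrt n\},&\text{if }\ \eps\le c_1\sqrt{d/n},\\[2pt]
\eps\sqrt n,&\text{if }\ 2C_1\sqrt{d/n}\le\eps\le c_1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
The first claim follows from Corollary~\ref{c:cube}. In the first range, the local power inequality forces $k\ge\eps d/(48\sqrt n)$, while $k=\lceil\eps d/(c_1\sqrt n)\rceil$ gives $c_1\Psi\ge\eps$. In the second range, $C_1\Psi\ge\eps$ forces $k\ge\eps\sqrt n/(2C_1)\ge1$, while $k=\lceil\eps\sqrt n/c_1\rceil$ gives $c_1\Psi\ge\eps$.
\end{proof}

Thus a suitable regular graph can make a bias of order up to $\sqrt{d/n}$ cheap. Beyond that level, a coalition must be as large, up to a constant factor, as under simple majority.

%----------------------------------------------------
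\section{Discussion}\label{s:disc}
%----------------------------------------------------

\subsection{Connections to related work}

\paragraph{The power of small coalitions.}
The model and the question of how much regularity restrains a coalition come from Chebotarev and Peleg~\cite{CP}. Without regularity, two vertices can control the outcome in an arbitrarily large graph; see Peleg's survey~\cite{Peleg}. Our measure of power is the influence of a set of variables, studied by Ben-Or and Linial~\cite{BL} in connection with collective coin flipping. If $G$ is vertex-transitive, all vertices have the same power, which is then at most $n^{-1/2}$. Mossel, Neeman, and Tamuz~\cite{MNT} use symmetry of this kind to prove that majority dynamics aggregates information, for any number of rounds. Our results concern one round and assume only equal degrees. We know of no earlier determination of the largest power on regular graphs, even for $k=1$.

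\paragraph{A social choice perspective.}
For disjoint voting bodies, power under random opinions has been studied since Penrose~\cite{Penrose}; see~\cite{GKT} for a survey and a critique of the model. Proposition~\ref{p:equal} is a counterpart, for overlapping bodies, of the Penrose limit theorem for weighted games~\cite{LM}. The limiting value of about $0.206$ for the probability of the referendum paradox with many large disjoint equal districts is classical~\cite{May,FLMR}. What Proposition~\ref{p:paradox} adds is that disjoint districts are asymptotically the worst regular graphs when $d=o(n)$. Venema-Los et al.~\cite{VCDG} study the related probability of a majority illusion for biased or degree-dependent opinions.

\paragraph{Normal approximation.}
For $n$ bounded variables with a dependency graph of maximum degree $D$, the general Berry--Esseen bound has order $D^2n/\sigma^3$; see~\cite{Rinott,JL} and, for recent refinements,~\cite{CSZ}. For our votes, $D$ may have order $d^2$, so this bound becomes $d^{5/2}/\sqrt n$ and tends to zero only for $d=o(n^{1/5})$. Corollary~\ref{c:clt} covers all $d=o(n)$. Benjamini et al.~\cite{BCOTT} used Fourier analysis to estimate the moments of the vote count on random graphs, and our variance estimate is of the same type. Berkowitz and Devlin~\cite{BD} proved a central limit theorem for the vote count when the opinions are fixed and the graph is an Erd\H{o}s--R\'enyi graph. In our setting the graph is fixed and may be adversarial.

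Steps 1 and 3 in the proof of Proposition~\ref{p:clt} follow the zero-bias method~\cite{GR,CGS}; the additional ingredient is Lemma~\ref{l:tie}. The proof of Proposition~\ref{p:local} derives anticoncentration from a perturbation that is small in total variation. This idea was developed in general form by Chatterjee~\cite{Chatterjee}.

\subsection{Technical summary}

A coalition controls the vote only when the vote is close, and closeness can be measured in two ways. The median of the local polls must be near zero, which gives the bound $O(k\sqrt n/d)$. The margin must also be within the coalition's reach, which gives the bound $O((k+\sqrt d)/\sqrt n)$. Up to constant factors, these are the only nontrivial restrictions: the smaller bound, capped at $1$, is attained either by an average coalition or by one that breaks ties between cliques.

\subsection{Concluding remarks}

With independent uniform opinions, the principle that degrees determine influence is partly right. It holds asymptotically for almost all vertices of a regular graph with $d=o(n)$, and constant power requires a coalition of size $\Omega(\sqrt n)$ for every $d$. For an individual vertex, however, it can fail by a factor of order $n^{1/3}$.

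We have not determined the best constants in Theorem~\ref{t:main}. Also, our construction was shown to yield connected graphs only for $d\ge(12kn)^{2/3}$. It remains open how much connectivity or expansion reduces the largest power at lower degrees.

{\small
\begin{thebibliography}{99}

\bibitem{CP}
P.~Chebotarev, D.~Peleg, The power of small coalitions under two-tier majority on regular graphs, arXiv:2210.03410 (2022).

\bibitem{BL}
M.~Ben-Or, N.~Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, in: Proc. 26th Symp. on Foundations of Computer Science, IEEE, 1985, pp. 408--416.

\bibitem{Penrose}
L.~S. Penrose, The elementary statistics of majority voting, J. Royal Statistical Society 109 (1946) 53--57.

\bibitem{Banzhaf}
J.~F. Banzhaf, Weighted voting doesn't work: A mathematical analysis, Rutgers Law Review 19 (1965) 317--343.

\bibitem{OD}
R.~O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

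\bibitem{GR}
L.~Goldstein, G.~Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Annals of Applied Probability 7 (1997) 935--952.

\bibitem{CGS}
L.~H.~Y. Chen, L.~Goldstein, Q.-M. Shao, Normal Approximation by Stein's Method, Springer, 2011.

\bibitem{Harris}
T.~E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philosophical Society 56 (1960) 13--20.

\bibitem{Peleg}
D.~Peleg, Local majorities, coalitions and monopolies in graphs: A review, Theoretical Computer Science 282 (2002) 231--257.

\bibitem{MNT}
E.~Mossel, J.~Neeman, O.~Tamuz, Majority dynamics and aggregation of information in social networks, arXiv:1207.0893 (2012).

\bibitem{GKT}
A.~Gelman, J.~N. Katz, F.~Tuerlinckx, The mathematics and statistics of voting power, Statistical Science 17 (2002) 420--435.

\bibitem{LM}
I.~Lindner, M.~Machover, L.~S. Penrose's limit theorem: Proof of some special cases, Mathematical Social Sciences 47 (2004) 37--49.

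\bibitem{May}
K.~May, Probabilities of certain election results, American Mathematical Monthly 55 (1948) 203--209.

\bibitem{FLMR}
M.~R. Feix, D.~Lepelley, V.~R. Merlin, J.-L. Rouet, The probability of conflicts in a U.S. presidential type election, Economic Theory 23 (2004) 227--257.

\bibitem{VCDG}
M.~Venema-Los, Z.~Christoff, S.~Donderwinkel, D.~Grossi, Majority illusions in large random networks, arXiv:2607.22132 (2026).

\bibitem{Rinott}
Y.~Rinott, On normal approximation rates for certain sums of dependent random variables, J. Computational and Applied Mathematics 55 (1994) 135--143.

\bibitem{JL}
M.~Janisch, T.~Leh\'ericy, Berry--Esseen-type estimates for random variables with a sparse dependency graph, arXiv:2212.02590 (2022).

\bibitem{CSZ}
Z.-J. Cai, Q.-M. Shao, Z.-S. Zhang, Refined Berry--Esseen bounds under local dependence, arXiv:2602.02217 (2026).

\bibitem{BCOTT}
I.~Benjamini, S.-O. Chan, R.~O'Donnell, O.~Tamuz, L.-Y. Tan, Convergence, unanimity and disagreement in majority dynamics on unimodular graphs and random graphs, Stochastic Processes and their Applications 126 (2016) 2719--2733.

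\bibitem{BD}
R.~Berkowitz, P.~Devlin, Central limit theorem for majority dynamics: Bribing three voters suffices, arXiv:2010.08172 (2020).

\bibitem{Chatterjee}
S.~Chatterjee, A general method for lower bounds on fluctuations of random variables, Annals of Probability 47 (2019) 2140--2171.

\end{thebibliography}
}

\end{document}
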